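\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\all}{\Lambda^{\rm all}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

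\title[Randomized optimization in few batches]{Randomized optimization in few batches\\
for convex and symmetric input classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The supremum of a function from a convex and symmetric class is to be computed from $n$ function values.
Krieg showed that the largest factor by which randomized algorithms can beat deterministic ones lies between
the orders $n^{3/2}/\log n$ and $n^2$. We ask how large this factor is if the function values have to be
requested in $r$ batches. If the deterministic algorithm is granted $n^{1+o(1)}$ values, the answer is
$n^{1+o(1)}$ for $r=1$ and $n^{3/2+o(1)}$ whenever $2\le r=o(\log n/\log\log n)$. So the second batch raises the
exponent by $1/2$, and the following ones do not raise it at all. The main step is a lower bound of order
$n^{-1/2}$ times a Bernstein width of index $n^{1+o(1)}$, which holds for arbitrary linear measurements. It
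proves a conjecture of Krieg, in its version with such an index, for all algorithms with that many batches.
Some restriction on $r$ is necessary, since the Lanczos method violates the conjectured bound with $n^\alpha$
batches for every $\alpha>0$.
\end{abstract}

\maketitle

\section{Introduction and results}

Consider a class $F$ in the space $B(D)$ of bounded real functions on a set $D$, equipped with the uniform norm.
All classes in this paper are nonempty, convex and symmetric about zero. The task is to approximate
\[
 S(f):=\sup_{x\in D}f(x)
\]
for $f\in F$ from $n$ values of $f$. The smallest worst-case error of a deterministic algorithm is denoted by
$e_n^{\dt}(S,F)$, and the smallest worst-case expected error of a randomized algorithm by $e_n^{\ran}(S,F)$.
Logarithms are natural.

Krieg~\cite{Kr} proved that $e^{\dt}_{8n-1}(S,F)\le Cn^2\,e_n^{\ran}(S,F)$ for every class and all $n\ge50$. He
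also gave two examples in which randomization helps. In the first one, all points are drawn before any value is
seen, and the gain is of order $n/\log n$. In the second one, the algorithm looks at its data once and then asks
for a second list of values, and the gain is of order $n^{3/2}/\log n$. One might expect a third list to improve
the exponent again. This is relevant when evaluations are done in parallel, because the running time is then
governed by the number of lists, or \emph{batches}. We therefore ask:
\begin{quote}
\emph{How much can randomization gain if the function values are requested in $r$ batches?}
\end{quote}

Let $e_{n,r}^{\ran}(S,F)$ be the minimal error of randomized algorithms that use $n$ function values in $r$
batches, see Section~\ref{sec:prelim}. Let $\gain_r(m,n)$ be the smallest number in $[0,\infty]$ such that
\[
 e_m^{\dt}(S,F)\;\le\;\gain_r(m,n)\;e_{n,r}^{\ran}(S,F)\qquad\text{for all $D$ and all classes $F\subset B(D)$}.
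\]
There is no need to count batches on the left, as one batch is optimal there up to a factor two
\cite[Proposition~2.2]{Kr}. Our first theorem determines the exponent of the gain.

\begin{theorem}\label{thm:gain}
There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}
\item[(a)] For all $n\ge2$ and $m\ge400\,n$,
\[
 c\,\frac{n}{\log n}\;\le\;\gain_1(m,n)\;\le\;C\,n .
\]
\item[(b)] For every $r\ge2$ there is a constant $C_r$ such that, for $n\ge2$ and $m\ge C_r\,n(\log n)^{2r-2}$,
\[
 c\,\frac{n^{3/2}}{\log n}\;\le\;\gain_r(m,n)\;\le\;C_r\,n^{3/2}(\log n)^{2r-2}.
\]
\item[(c)] If $2\le r(n)=o(\log n/\log\log n)$, then there is a sequence $m_0(n)=n^{1+o(1)}$ such that
$\gain_{r(n)}(m,n)=n^{3/2+o(1)}$, uniformly in $m\ge m_0(n)$.
\end{enumerate}
\end{theorem}

The lower bounds are the two examples of \cite{Kr}. Our contribution is the upper bounds, which show that each
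example has the best possible exponent for its number of batches, and that the second one keeps this property if
many more batches are allowed. As far as we know, the best previous upper bound was $Cn^2$ in all three cases.

Parts (b) and (c) come from an estimate in terms of the Bernstein width $b_k(F)$. This is the supremum of the radii
of centred balls of $(k+1)$-dimensional subspaces of $B(D)$ that lie in $F$, and it is zero if there is no such
subspace. By \cite[Theorem~1.3]{Kr} we have $e_n^{\ran}(S,F)\ge c\,n^{-1}b_{4n-1}(F)$ for $n\ge50$. It is
conjectured in \cite[Conjecture~1.4]{Kr} that
\begin{equation}\label{eq:conj}
 e_n^{\ran}(S,F)\;\ge\;c\,n^{-1/2}\,b_N(F)
\end{equation}
holds with $N=Cn$, and the version with $N=n^{1+o(1)}$ is proposed there as well. We prove the latter version for
algorithms with $o(\log n/\log\log n)$ batches. The symbol $\all$ indicates that arbitrary linear functionals may
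be evaluated in place of function values.

\begin{theorem}\label{thm:bern}
There are absolute constants $c,C>0$ with the following property. Let $n,r,N\in\N$ satisfy $N\ge3$ and
\begin{equation}\label{eq:N}
 N\;\ge\;C\,n\,\bigl(8r\log^2N\bigr)^{r-1}.
\end{equation}
Then, for every class $F$,
\[
 e_{n,r}^{\ran}(S,F)\;\ge\;e_{n,r}^{\ran}(S,F,\all)\;\ge\;\frac{c}{\sqrt n}\;b_{N-1}(F).
\]
\end{theorem}

The factor $n^{-1/2}$ is optimal for all $r$ and $N$, by \cite[Remark~5.8(2)]{Kr}.

The proof uses Gaussian inputs. Stretching the unobserved part of such an input by a factor $1+c/\sqrt n$ is hard
to detect. It changes the norm noticeably unless the algorithm has managed to measure the directions in which the
Hessian of the norm is large. These directions depend on the input, and an adaptive algorithm may learn them from
its earlier batches. We show that this is possible only if the earlier batches have already hit the large
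directions of another random matrix, which we call the influence matrix of the Hessian. The same applies to the
influence matrix, and so on. After $r-1$ steps we arrive at the first batch, which does not depend on the input.
A fixed point argument provides a covariance for which all $r$ matrices are well spread on average, so that there
is nothing for the first batch to hit.

The number of batches cannot be removed from \eqref{eq:N}. This is a consequence of classical bounds for the
Lanczos method.

\begin{proposition}\label{prop:many}
There is an absolute constant $C$ such that, whenever $2\le n\le N$ and $20\log n\le r\le n^{3/2}/(8N)$, there is a
class $F$ with
\[
 b_{N-1}(F)=1\qquad\text{and}\qquad e_{n,r}^{\ran}(S,F)\;\le\;C\,\frac Nn\cdot\frac{\log^2n}{r\sqrt n}.
\]
\end{proposition}

Hence \eqref{eq:conj} is false for unrestricted algorithms. It fails for every $N=n^{1+o(1)}$ as soon as $n^\alpha$
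batches are allowed, for any fixed $\alpha>0$. We do not settle the range between $\log n/\log\log n$ and $n^{o(1)}$
batches, see Open Problem~\ref{prob:range}.

\subsection*{Remarks}
(1) \emph{Estimation of norms.} By \cite[Lemma~2.6]{Kr}, Theorem~\ref{thm:bern} contains a statement about
\emph{every} norm on $\R^N$. To estimate the norm on its unit ball with expected error $\eps$ in $r$ batches, one
needs at least $c\min\{\eps^{-2},N(8r\log^2N)^{1-r}\}$ linear measurements.

(2) \emph{Sizes of the batches.} We fix the sizes in advance. An algorithm whose batch sizes depend on the data can
be padded to $r$ batches of size $n$, and this does not affect the exponents in Theorem~\ref{thm:gain}.

(3) \emph{Finding a maximizer.} Evaluating $f$ at an approximate maximizer costs one further value and one further
batch. Together with \cite[Propositions~2.2 and~6.1]{Kr}, this bounds the gain for the problem of finding a
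maximizer in $r$ batches by $4\gain_{r+1}(m,n+1)$.

(4) \emph{Related work.} For linear problems, Bernstein widths bound the randomized error without a loss in $n$
\cite{Ku17}, and the gain is at most of order $n$ for any number of batches \cite{KNU2}. Kunsch~\cite{Ku17} chooses a
Gaussian measure by means of Lewis' theorem \cite{Le79}, and our choice of the covariance extends this idea.
Lower bounds for nonadaptive sketches of particular matrix norms can be found in \cite{LW16}. Bounds that depend on
the number of batches are known for sparse recovery \cite{PW13} and for the recovery of low-rank matrices
\cite{KW23}. These papers also control the growth of information from one batch to the next, and the threshold
$\log n/\log\log n$ appears in \cite{KW23}. There the information concerns a specific planted signal, whereas our
bound has to hold for every norm. The role of adaption for estimating the optimal value from noisy measurements is
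studied in \cite{Me26}.

\subsection*{Organization}
After the reductions in Section~\ref{sec:prelim}, we construct the influence matrix in Section~\ref{sec:infl}.
Theorem~\ref{thm:bern} and parts (b) and (c) of Theorem~\ref{thm:gain} follow in Section~\ref{sec:few}, and part (a)
in Section~\ref{sec:one}. Proposition~\ref{prop:many} is proved in Section~\ref{sec:many}, and
Section~\ref{sec:open} lists some questions.

\section{Preliminaries}\label{sec:prelim}

We write $\abs{\cdot}$ for the Euclidean norm, $\norm\cdot$ for the spectral norm and $G$ for a standard Gaussian
vector. Inequalities between symmetric matrices refer to the positive semidefinite order.

\subsection{Algorithms in batches}
A randomized algorithm draws a seed $\omega$ and observes numbers $y_1,\dots,y_n$. Each $y_i$ is a function value,
or the value of a linear functional, chosen on the basis of $\omega$ and $y_1,\dots,y_{i-1}$. The output is a
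function of $\omega$ and $y$. As in \cite[Section~2.1]{Kr}, the functionals and the output are required to be
jointly measurable in $(\omega,y)$ on every finite-dimensional space spanned by elements of $F$.

The algorithm \emph{uses $r$ batches} if there are integers $0=n_0\le n_1\le\dots\le n_r=n$ such that, for
$n_{j-1}<i\le n_j$, the $i$-th functional depends only on $\omega$ and $y_1,\dots,y_{n_{j-1}}$.

On the deterministic side we use the numbers
\[
 \rho_m(F):=\inf_{x_1,\dots,x_m\in D}\ \sup\{\norm f_\infty\colon f\in F,\ f(x_1)=\dots=f(x_m)=0\},
\]
which are nonincreasing in $m$. By \cite[Propositions~2.2 and~3.1]{Kr},
\begin{equation}\label{eq:det}
 e_m^{\dt}(S,F)\le\rho_m(F)\qquad\text{and}\qquad\rho_{2N-1}(F)\le8N\,b_N(F)\le 8N\,b_{N-1}(F).
\end{equation}

\subsection{Reduction to norms and to the mean squared error}

\begin{lemma}\label{lem:red}
Let $\xi\mapsto f_\xi$ be an injective linear map from $\R^N$ to $B(D)$, let $p(\xi):=\norm{f_\xi}_\infty$, and let
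$B\subset\R^N$ be a symmetric convex body with $f_\xi\in F$ for all $\xi\in B$. If
$\eps>e_{n,r}^{\ran}(S,F,\all)$, then there is a randomized algorithm $(A^\omega)$ on $\R^N$ that uses $6n$ linear
measurements in $r$ batches and satisfies
\[
 \E_\omega\abs{p(\xi)-A^\omega(\xi)}^2\le12\,\eps^2\qquad\text{for all }\xi\in B .
\]
\end{lemma}

\begin{proof}
As in \cite[Lemma~2.5]{Kr}, run an algorithm for $S$ with error at most $\eps$ on $f_\xi$ and on $-f_\xi$, and take
the larger output. This estimates $p(\xi)$ with expected error at most $2\eps$. Return the median of three
independent such estimates. At least two of their absolute errors $E_1,E_2,E_3$ are at least as large as that of
the median. So the squared error is at most $E_1E_2+E_1E_3+E_2E_3$, which has mean at most $12\eps^2$. The six runs
are carried out in parallel.
\end{proof}

\subsection{Gaussian inputs}
Fix the seed of an algorithm on $\R^N$ with $k<N$ linear measurements $y_i=\ip{a_i}x$. By the Gram--Schmidt
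procedure we may assume that $a_1,\dots,a_k$ are orthonormal for every $y$, see \cite[Section~4.1]{Kr}. This
respects the batches, since the new vector $a_i$ depends only on the old vectors $a_1,\dots,a_i$. We call the
orthogonal projection $P$ onto the span of $a_1,\dots,a_k$ the \emph{measured projection}. Both $P$ and $Px$ are
functions of $y$, and all inputs in $x+\ker P$ produce the same values as $x$.

\begin{lemma}\label{lem:fibre}
Apply such an algorithm to $z+\sigma G$, where $z\in\R^N$ and $\sigma>0$ are fixed. Then the numbers
$\eta_i:=\ip{a_i}G$ are independent standard normal variables. Given $y$, the vector $(I-P)G$ is standard Gaussian
on $\ker P$. Moreover, for every fixed symmetric matrix $J$,
\begin{equation}\label{eq:wald}
 \E\ip{JPG}{PG}=\E\tr(PJ).
\end{equation}
\end{lemma}

\begin{proof}
For each $i$, the vectors $(y_1,\dots,y_i)$ and $(\eta_1,\dots,\eta_i)$ determine each other. Suppose that, given
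$\eta_1,\dots,\eta_{i-1}$, the component of $G$ orthogonal to $a_1,\dots,a_{i-1}$ is standard Gaussian. Under this
conditioning $a_i$ is fixed, so that this component splits into $\eta_ia_i$ and an independent standard Gaussian
vector orthogonal to $a_1,\dots,a_i$. Induction gives the first two claims.

Now write $PG=\sum_i\eta_ia_i$. Since $\eta_i$ is independent of $(a_1,\dots,a_i,\eta_1,\dots,\eta_{i-1})$, the mixed
terms in $\ip{JPG}{PG}$ have mean zero, and the $i$-th diagonal term has mean $\E\ip{Ja_i}{a_i}$.
\end{proof}

\section{The influence matrix}\label{sec:infl}

In this section we fix $N\ge3$ and $0<T<1$. Let $(X_t)_{0\le t\le1}$ be a standard Brownian motion in $\R^N$ with
its augmented filtration $(\cF_t)$. The input of the algorithm will be $X_1$; the rest of the path is only used in
the analysis.

For $R\ge1$ let $\cP_R$ be the set of $\cF_T$-measurable random positive semidefinite $N\times N$ matrices with
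trace at most $R$. We say that $\Gamma\in\cP_R$ \emph{lives on} a subspace $V\subset\R^N$ if its range lies in $V$
and it is a function of the orthogonal projection of the path $(X_t)$ onto $V$.

\begin{proposition}\label{prop:infl}
For every $R\ge1$ there is a map $\cI_R\colon\cP_R\to\cP_{NR}$ with the following properties.
\begin{enumerate}
\item[(a)] $\E\tr\cI_R\Gamma\le\E\tr\Gamma+N^{-2}$.
\item[(b)] The map is continuous with respect to convergence in probability. If $\Gamma$ lives on $V$, then so does
$\cI_R\Gamma$.
\item[(c)] Apply a measurable deterministic algorithm with orthonormal measurements to $X_1$, and let $P$ be the
measured projection. Let $Q$ be an orthogonal projection of rank at most $n$ that is a measurable function of the
observed values. Then
\[
 \E\tr(Q\Gamma)\le2n\bigl(\norm{\E\Gamma}+N^{-3}\bigr)
 +K_R\Bigl(\E\tr(P\,\cI_R\Gamma)+\frac{\E\tr\Gamma+N^{-2}}N\Bigr),
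\]
where $K_R:=\log\frac1{1-T}\cdot\log(1+N^3R)$.
\end{enumerate}
\end{proposition}

We call $\cI_R\Gamma$ the \emph{influence matrix} of $\Gamma$. It does not depend on the algorithm. The first term
in (c) is of the size that can be achieved without any observations. So the observations help to aim $Q$ at
$\Gamma$ only if they were themselves aimed at $\cI_R\Gamma$.

The proof exploits that the unobserved part of the input remains centred, an idea taken from the revealment
inequality of Schramm and Steif~\cite{SS10}. We combine it with the dissipation of entropy along a Brownian
martingale, see \cite{Le13} for the scalar case. As in Holevo's bound \cite{Ho73}, the point is that the entropy of
a matrix is only logarithmic in its size.

\begin{proof}
\emph{Step 1: the entropy.} For positive definite $Y$ let $\Phi(Y):=\tr\bigl(Y\log(N^3Y)\bigr)$. This function is
smooth. In an orthonormal eigenbasis of $Y$, with eigenvalues $\lambda_i$, its second derivative in a symmetric
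direction $H$ satisfies
\[
 \Phi''(Y)[H,H]=\sum_{i,j}H_{ij}^2\int_0^\infty\frac{du}{(\lambda_i+u)(\lambda_j+u)}
 \ge\sum_{i,j}\frac{2H_{ij}^2}{\lambda_i+\lambda_j}.
\]
Here we used $(\lambda_i+u)(\lambda_j+u)\le(\frac{\lambda_i+\lambda_j}2+u)^2$. An orthogonal projection $Q$
satisfies $\sum_{i,j}Q_{ij}^2\frac{\lambda_i+\lambda_j}2=\tr(QY)$. Hence the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \bigl(\tr(QH)\bigr)^2\le\tr(QY)\;\Phi''(Y)[H,H].
\end{equation}

\smallskip
\emph{Step 2: the construction and (a).} Let $Y_t:=N^{-3}I+\E[\Gamma\mid\cF_t]$ for $t\le T$, and let
$L:=\log(1+N^3R)$. The martingale $Y$ stays in the compact set of symmetric matrices with spectrum in
$[N^{-3},R+N^{-3}]$, and therefore $0\le\Phi(Y_t)\le L\tr Y_t$.

By the martingale representation theorem, $dY_t=\Delta_t(dX_t)$ for a square integrable predictable process
$\Delta$ whose values are linear maps from $\R^N$ to the symmetric matrices. We define positive semidefinite
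matrices $J_t$ and $\Sigma$ by
\[
 \ip{J_tv}v:=\frac1{2L}\,\Phi''(Y_t)[\Delta_t(v),\Delta_t(v)]\quad(v\in\R^N),\qquad
 \Sigma:=\int_0^TJ_t\,dt .
\]
By It\^o's formula, $\Phi(Y_t)-L\int_0^t\tr J_s\,ds$ is a martingale. It follows that
\[
 \E\Bigl[\int_t^T\tr J_s\,ds\Bigm|\cF_t\Bigr]=\frac{\E[\Phi(Y_T)\mid\cF_t]-\Phi(Y_t)}L\le\tr Y_t\le2R .
\]
For $\tau:=\tr\Sigma$ we obtain $\E\tau\le\tr Y_0=\E\tr\Gamma+N^{-2}$ and
\[
 \E\tau^2=2\,\E\int_0^T\tr J_t\int_t^T\tr J_s\,ds\,dt\le4R\,\E\tau .
\]
We put $\cI_R\Gamma:=\Sigma/\max\{1,\tau/(NR)\}$. This matrix belongs to $\cP_{NR}$ and satisfies (a). The
difference $\Sigma-\cI_R\Gamma$ is positive semidefinite, with trace $(\tau-NR)_+\le\tau^2/(4NR)$. Thus
\begin{equation}\label{eq:trunc}
 \E\tr(\Sigma-\cI_R\Gamma)\le\frac{\E\tr\Gamma+N^{-2}}N .
\end{equation}

\smallskip
\emph{Step 3: proof of (b).} If a sequence in $\cP_R$ converges in probability, then it converges in $L_2$. The
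associated processes $Y$ and, by the It\^o isometry, $\Delta$ then converge in $L_2$ with respect to time and
probability. Since $\Phi''$ is continuous and bounded on the compact set from Step~2, the processes $J$ converge in
$L_1$. So the matrices $\Sigma$ converge in $L_1$, and $\cI_R\Gamma$ is a continuous function of $\Sigma$.

Now let $\Gamma$ live on $V$. The projections of $X$ onto $V$ and $V^\perp$ are independent Brownian motions. Hence
$Y$ is a martingale in the filtration of the first one, and we can apply the representation theorem there. So $Y_t$
and $\Delta_t$ are functions of the projected path, and $\Delta_t$ vanishes on $V^\perp$. Both properties pass to
$J_t$ and to $\cI_R\Gamma$.

\smallskip
\emph{Step 4: proof of (c).} We may assume that $Q$ is not almost surely zero. Then $\phi(t):=\E\tr(QY_t)$ is
positive, and
\[
 \phi(0)\le n\bigl(\norm{\E\Gamma}+N^{-3}\bigr),\qquad \E\tr(Q\Gamma)\le\phi(T).
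\]
The vector $G_t:=(X_1-X_t)/\sqrt{1-t}$ is standard Gaussian and independent of $\cF_t$. Since $Q$ is a bounded
function of $X_1$, the martingale $Q_t:=\E[Q\mid\cF_t]$ is given by the heat semigroup. Differentiating the heat
kernel yields
\[
 dQ_t=(1-t)^{-1/2}\sum_{i\le N}\E[\,Q\,G_{t,i}\mid\cF_t]\;dX_{t,i}.
\]
As $\phi(t)=\E\tr(Q_tY_t)$, the It\^o isometry shows that $\phi$ is absolutely continuous and that, for almost
every $t$,
\[
 \phi'(t)=(1-t)^{-1/2}\,\E\tr\bigl(Q\,\Delta_t(G_t)\bigr).
\]

We condition on $\cF_t$, which fixes $Y_t$, $\Delta_t$ and $J_t$, and apply Lemma~\ref{lem:fibre} to
$X_1=X_t+\sqrt{1-t}\,G_t$. Given also the observed values, $Q$ is fixed and $(I-P)G_t$ has mean zero. So we may
replace $G_t$ by $PG_t$ in the last formula. Then \eqref{eq:cs}, the Cauchy--Schwarz inequality and
\eqref{eq:wald} give
\[
 \phi'(t)\le\Bigl(\frac{\phi(t)}{1-t}\Bigr)^{1/2}\bigl(2L\,\E\ip{J_tPG_t}{PG_t}\bigr)^{1/2}
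 =\Bigl(\frac{\phi(t)}{1-t}\Bigr)^{1/2}\bigl(2L\,\E\tr(PJ_t)\bigr)^{1/2}.
\]
We divide by $2\sqrt{\phi(t)}$, integrate, and apply the Cauchy--Schwarz inequality in $t$. This leads to
\[
 \sqrt{\phi(T)}\le\sqrt{\phi(0)}+\tfrac12\bigl(2K_R\,\E\tr(P\Sigma)\bigr)^{1/2}.
\]
Hence $\phi(T)\le2\phi(0)+K_R\,\E\tr(P\Sigma)$, and (c) follows from \eqref{eq:trunc}.
\end{proof}

\section{Few batches and Bernstein widths}\label{sec:few}

\subsection{The choice of the covariance}
Let $\cU$ be the set of symmetric matrices $U$ of a given size with $0\le U\le I$. Our inputs will be of the form
$UG$. In Lewis' theorem, $U$ is obtained from an extremal problem. We do not have such a problem for the influence
matrices, and we use a fixed point instead.

\begin{lemma}\label{lem:fix}
Let $\beta>0$. Let $H$ be a continuous map from $\cU$ to the positive semidefinite matrices such that $H(U)v=0$
whenever $Uv=0$. Then there is an invertible $U\in\cU$ with $H(U)\le\beta I$ and $H(U)v=\beta v$ for all
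$v\perp\ker(I-U)$.
\end{lemma}

\begin{proof}
For a symmetric matrix $Z$, let $\Pi(Z)\in\cU$ be obtained by moving each eigenvalue to the nearest point of
$[0,1]$. The map $\Pi$ is continuous, and $\cU$ is compact and convex. By Brouwer's theorem there is $U\in\cU$ with
$U=\Pi(Z)$ for $Z:=U+\beta I-H(U)$.

An eigenvector of $Z$ with eigenvalue $z$ is an eigenvector of $U$, with eigenvalue $u$ say, and hence an
eigenvector of $H(U)$ with eigenvalue $\beta+u-z$. If $u=0$, then $z\le0$ and $\beta+u-z>0$, contrary to the
assumption. If $0<u<1$, then $z=u$, and if $u=1$, then $z\ge u$. This proves all claims.
\end{proof}

\subsection{Estimating a norm on its unit ball}

\begin{proposition}\label{prop:norm}
Let $N\ge3$ and $N\ge384^2\,n\,(8r\log^2N)^{r-1}$, and let $p$ be a norm on $\R^N$. Suppose that a randomized
algorithm with $n$ linear measurements in $r$ batches satisfies $\E_\omega\abs{p(\xi)-A^\omega(\xi)}^2\le\delta^2$
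whenever $p(\xi)\le1$. Then $\delta\ge1/(28\,800\sqrt n)$.
\end{proposition}

\begin{proof}
We use the parameters
\[
 \lambda:=\frac1{200},\qquad h:=\frac1{3\sqrt n},\qquad T:=1-\Bigl(\frac h{128}\Bigr)^2,\qquad K:=4r\log^2N .
\]
The assumption on $N$ implies $\frac1{1-T}=384^2n\le N$, $r\le N$ and $N^{-2}\le h\lambda/32$.

\smallskip
\emph{Step 1: smoothing.} By John's theorem we may choose coordinates such that
$\abs x\le p(x)\le\sqrt N\abs x$. In particular, $\E p(G)\le N$. The function $q(x):=\E p(x+N^{-3}G)$ is smooth and
convex, and
\begin{equation}\label{eq:q}
 p\le q\le p+N^{-2},\qquad\ip{\nabla q(x)}w\le p(w),\qquad\tr\nabla^2q\le N^4 .
\end{equation}
The last bound holds because $\tr\nabla^2q(x)=N^3\,\E\ip{\nabla p(x+N^{-3}G)}G$, by Gaussian integration by parts.
For $U\in\cU$ we write $p_U(x):=p(Ux)$ and $q_U(x):=q(Ux)$. These functions satisfy \eqref{eq:q} as well.

\smallskip
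\emph{Step 2: the covariance.} Define
\[
 \Gamma_0(U):=\nabla^2q_U(X_T)=U\,\nabla^2q(UX_T)\,U,\qquad
 \Gamma_{j+1}(U):=\cI_{N^{4+j}}\,\Gamma_j(U)\quad(0\le j\le r-2).
\]
The matrix $\Gamma_0(U)\in\cP_{N^4}$ depends continuously on $U$ and lives on the range of $U$. By
Proposition~\ref{prop:infl}(b), the same is true for all $\Gamma_j(U)$. So Lemma~\ref{lem:fix} applies to
\[
 H(U):=\sum_{j=0}^{r-1}2^{-j}\,\E\Gamma_j(U)\qquad\text{and}\qquad\beta:=\frac\lambda N .
\]
We fix the resulting $U$ and put $\Gamma_j:=\Gamma_j(U)$, $m_j:=\E\tr\Gamma_j$ and $\mu:=\E p_U(G)$. From
$H(U)\le\beta I$ and Proposition~\ref{prop:infl}(a) we get
\begin{equation}\label{eq:flat}
 \norm{\E\Gamma_j}\le\frac{2^j\lambda}N,\qquad m_0\le\lambda,\qquad m_j\le m_0+jN^{-2}.
\end{equation}
Integration by parts and convexity give
\[
 Tm_0=\E\ip{\nabla q_U(X_T)}{X_T}\ge\E q_U(X_T)-q_U(0)\ge\sqrt T\mu-N^{-2},
\]
and hence $\mu\le2\lambda$. If $U$ had the eigenvalue one, we would have $\mu\ge\E\abs{UG}\ge\sqrt{2/\pi}$, which
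is impossible. So $\ker(I-U)=\{0\}$ and $H(U)=\beta I$. Taking traces yields
$\lambda=\sum_j2^{-j}m_j\le2m_0+2N^{-2}$. Altogether,
\begin{equation}\label{eq:mass}
 m_0\ge0.49\,\lambda\qquad\text{and}\qquad\mu\le2\lambda .
\end{equation}

We now substitute $\xi=Ux$. From here on, $(A^\omega)$ is an algorithm for the norm $p_U$ that uses orthonormal
measurements of $x$. We fix $\omega$ until the end of Step~5 and apply $A^\omega$ to $X_1$.

\smallskip
\emph{Step 3: the algorithm misses the Hessian.} Let $P_i$ be the measured projection of the first $i$ batches, and
put
\[
 \theta_j:=\E\tr(P_{r-j}\Gamma_j)\qquad(0\le j\le r-1).
\]
The projection $P_1$ is not random, so that $\theta_{r-1}\le2^{r-1}n/N$ by \eqref{eq:flat}.

For $j\le r-2$, the projection $P_{r-j}$ is a function of the values observed in the first $r-j-1$ batches. So we
can use Proposition~\ref{prop:infl}(c) with $Q=P_{r-j}$, $P=P_{r-j-1}$ and $R=N^{4+j}$. Here
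$K_R\le(8+j)\log^2N\le K$ and $m_j+N^{-2}\le1$. With \eqref{eq:flat} we obtain
\[
 \theta_j\le2n\Bigl(\frac{2^j\lambda}N+N^{-3}\Bigr)+K\Bigl(\theta_{j+1}+\frac1N\Bigr)
 \le K\theta_{j+1}+2^{j+1}K\,\frac nN .
\]
Iterating this inequality and using the assumption on $N$, we arrive at
\begin{equation}\label{eq:theta}
 \theta_0\le\frac nN\Bigl((2K)^{r-1}+\sum_{j=1}^{r-1}(2K)^j\Bigr)\le3\,(2K)^{r-1}\frac nN\le\frac\lambda8 .
\end{equation}

\smallskip
\emph{Step 4: stretching the unobserved part.} Let
\[
 w:=(I-P_r)X_1,\qquad X':=X_1+hw,\qquad Z:=\ip{\nabla q_U(X_T)}w .
\]
The vector $X_T-TX_1$ is independent of $X_1$. Given this vector and the observed values, $w$ is standard Gaussian
on $\ker P_r$, and $X_T-Tw$ is fixed. Integration by parts in $w$, together with \eqref{eq:mass} and
\eqref{eq:theta}, gives
\[
 \E Z=T\,\E\tr\bigl((I-P_r)\Gamma_0\bigr)=T(m_0-\theta_0)\ge\frac\lambda4 .
\]

We need this bound on the event $E:=\{p_U(X_1)\le1,\ p_U(X')\le1\}$. By Jensen's inequality,
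$\mu\ge\sqrt{2/\pi}\,p_U(v)$ for every unit vector $v$. So $p_U$ has Lipschitz constant at most $\sqrt{\pi/2}\,\mu$,
and the Gaussian Poincar\'e inequality gives $\E p_U(X_1)^2\le3\mu^2$. Given the observed values, $w$ is symmetric,
and so $\E p_U(w)^2\le\E p_U(X_1)^2$ by convexity. We have $Z\le p_U(w)$, and $p_U(X_1)+p_U(w)>1$ outside of $E$.
Therefore
\[
 \E[Z\mathbf 1_{E^c}]\le\E\bigl[p_U(w)\bigl(p_U(X_1)+p_U(w)\bigr)\bigr]\le6\mu^2\le24\lambda^2\le\frac\lambda8,
\]
and $\E[Z\mathbf 1_E]\ge\lambda/8$.

By the triangle inequality, \eqref{eq:q} and the convexity of $q_U$,
\begin{align*}
 p_U(X')-p_U(X_1)&\ge q_U(X_T+hw)-q_U(X_T)-2p_U(X_1-X_T)-N^{-2}\\
 &\ge hZ-2p_U(X_1-X_T)-N^{-2}.
\end{align*}
Since $2\,\E p_U(X_1-X_T)=2\sqrt{1-T}\,\mu\le h\lambda/32$ and $N^{-2}\le h\lambda/32$, we conclude that
\begin{equation}\label{eq:gap}
 \E\bigl[\bigl(p_U(X')-p_U(X_1)\bigr)\mathbf 1_E\bigr]\ge\frac{h\lambda}{16}.
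\end{equation}

\smallskip
\emph{Step 5: change of measure.} Let $\psi_\omega(x):=\abs{p_U(x)-A^\omega(x)}$ if $p_U(x)\le1$, and
$\psi_\omega(x):=0$ otherwise. The inputs $X_1$ and $X'$ lead to the same output. So the left-hand side of
\eqref{eq:gap} is at most $\E\psi_\omega(X_1)+\E\psi_\omega(X')$.

The law of $X'$ depends on $\omega$, and we compare it with the law of $sG$ for $s:=1+h$. By
Lemma~\ref{lem:fibre}, the two inputs have the same conditional distribution given the observed values. These values
are $n$ independent centred normal variables, with variance $1$ for $X'$ and variance $s^2$ for $sG$. Hence the
density of the law of $X'$ with respect to the law of $sG$ has second moment
\[
 \Bigl(\frac{s^2}{\sqrt{2s^2-1}}\Bigr)^n=\Bigl(1+\frac{(s^2-1)^2}{2s^2-1}\Bigr)^{n/2}
 \le\exp\bigl(\tfrac92nh^2\bigr)\le2 .
\]
By the Cauchy--Schwarz inequality,
\[
 \frac{h\lambda}{16}\le\bigl(\E\psi_\omega(G)^2\bigr)^{1/2}+\bigl(2\,\E\psi_\omega(sG)^2\bigr)^{1/2}.
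\]
Now we average over $\omega$. Since $\E_\omega\psi_\omega(x)^2\le\delta^2$ for all $x$, Jensen's inequality and
Fubini's theorem give $h\lambda/16\le3\delta$. This is the assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bern} and of Theorem~\ref{thm:gain}(b) and (c)}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
Take $C:=6\cdot384^2$. Let $0<b<b_{N-1}(F)$ and $\eps>e_{n,r}^{\ran}(S,F,\all)$; if there are no such numbers,
there is nothing to prove. The class $F$ contains the ball of radius $b$ of an $N$-dimensional space. We apply
Lemma~\ref{lem:red} to this ball and rescale. This gives an algorithm as in Proposition~\ref{prop:norm}, with $6n$
measurements and $\delta=\sqrt{12}\,\eps/b$. Hence $\eps\ge c\,b/\sqrt n$ with an absolute constant $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}(b) and (c)]
The lower bound is \cite[Theorem~1.2]{Kr}. The algorithm behind it, see \cite[Section~5.2]{Kr}, uses two batches:
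first the Cauchy measurements and the hashed sums, and then the selected coordinates.

If $N\ge3$ satisfies \eqref{eq:N}, then Theorem~\ref{thm:bern} and \eqref{eq:det} show that
\[
 \gain_r(m,n)\le\frac8c\,N\sqrt n\qquad\text{for all }m\ge2N-1 .
\]
For fixed $r$, the condition holds for $N=\lceil C_r'\,n(\log n)^{2r-2}\rceil$ and all $n\ge2$ if $C_r'$ is large
enough. This proves (b). For (c) take $N=\lceil Cn(32\,r\log^2n)^{r-1}\rceil$. Then $N=n^{1+o(1)}$. In particular,
$\log N\le2\log n$ for large $n$, which implies \eqref{eq:N}.
\end{proof}

\section{One batch}\label{sec:one}

For $r=1$, the route through the Bernstein widths gives only the exponent $3/2$. To save another factor $\sqrt n$,
we also shift the Gaussian measure, in a direction in which the norm is much larger than its mean.

We need the following special case of \cite[Lemma~3.2(b)]{Kr}. If $F$ is bounded and $\rho_{2k-1}(F)>0$, then there
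are $g_1,\dots,g_{2k}\in F$ and $x_1,\dots,x_{2k}\in D$ such that the $k$ largest singular values of
$M:=[g_l(x_i)]_{i,l}$ are at least $\frac15\rho_{2k-1}(F)$. (Take $N=k$ and $\eps=\frac15$ there, and use
$\binom{2k}k\le4^k$.)

\begin{proof}[Proof of Theorem~\ref{thm:gain}(a)]
The lower bound is \cite[Remark~5.8(1)]{Kr}. For the upper bound let $k:=200\,n$. By \eqref{eq:det} it suffices to
show that
\begin{equation}\label{eq:one}
 e_{n,1}^{\ran}(S,F,\all)\ge\frac{\rho_{2k-1}(F)}{3400\,k}.
\end{equation}
For $0<R<\rho_{2k-1}(F)$, the subclass $F_R:=\{f\in F\colon\norm f_\infty\le R\}$ satisfies $\rho_{2k-1}(F_R)=R$.
After passing to $F_R$ and rescaling, we may assume that $F$ lies in the unit ball of $B(D)$ and that
$\rho_{2k-1}(F)=1$.

\smallskip
\emph{Step 1: a Euclidean ball in $F$.} Identify $\R^k$ isometrically with the span of the first $k$ right singular
vectors of $M$. For $\xi$ in this span let $f_\xi:=(2k)^{-1/2}\sum_{l\le2k}\xi_lg_l$ and
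$p(\xi):=\norm{f_\xi}_\infty$. If $\abs\xi\le1$, then $f_\xi\in F$, and so $p(\xi)\le\abs\xi$ for all $\xi$.
Writing $f_\xi(x_i)=\ip{c_i}\xi$ with $c_i\in\R^k$, we have
\[
 \sum_{i\le2k}\ip{c_i}\xi^2=\frac{\abs{M\xi}^2}{2k}\ge\frac{\abs\xi^2}{50k}.
\]
Let $V\subset\R^k$ be a subspace with $\dim V\ge k/2$. Summing over an orthonormal basis of $V$, we find an index
$i$ for which the projection of $c_i$ onto $V$ has squared length at least $1/(200k)$. Therefore
\begin{equation}\label{eq:gamma}
 \text{$V$ contains a unit vector $v$ with }\ p(v)\ge\gamma:=\frac1{15\sqrt k}.
\end{equation}

\smallskip
\emph{Step 2: Gaussian inputs.} Let $\sigma:=1/(4\sqrt k)$. For $U\in\cU$ put
\[
 H(U):=\E\bigl[p(\sigma UG)(GG^\top-I)\bigr].
\]
This is the Hessian at zero of the convex function $x\mapsto\E p(\sigma U(x+G))$, which is constant along $\ker U$.
So $H$ satisfies the assumptions of Lemma~\ref{lem:fix}. We fix the matrix $U$ obtained for $\beta:=\gamma/(4k)$.
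Integration by parts and the homogeneity of $p$ give
\[
 \E p(\sigma UG)=\tr H(U)\le\gamma/4 .
\]

Let $\eps>e_{n,1}^{\ran}(S,F,\all)$. Take the algorithm of Lemma~\ref{lem:red} for the Euclidean unit ball, and move
its output to the nearest point of $[0,1]$. Consider an input $\xi=z+\sigma UG$ with $\abs z\le\frac12$. It lies in
the unit ball unless $\abs G>2\sqrt k$, which has probability at most $e^{-k/2}$. Outside of the ball the error is
at most $\abs\xi$, and $\E\abs\xi^4\le1$. So the mean squared error with respect to $\omega$ and $G$ is at most
\[
 \delta^2:=12\eps^2+e^{-k/4}.
\]

The measurements of $\xi$ are affine functions of $G$. Let $Q_\omega$ be the orthogonal projection onto the common
kernel of their linear parts. As there is only one batch, $Q_\omega$ depends neither on $z$ nor on $G$. Its mean
$\bar Q$ satisfies $0\le\bar Q\le I$ and $\tr(I-\bar Q)\le6n\le k/8$.

For fixed $\omega$, the output is independent of $Q_\omega G$. Hence, if $Z$ is a centred function of $Q_\omega G$
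for every $\omega$, then
\[
 \E[p(\xi)Z]=\E\bigl[(p(\xi)-A^\omega(\xi))Z\bigr]\le\delta\,(\E Z^2)^{1/2}.
\]
We use this for $Z=\abs{Q_\omega G}^2-\tr Q_\omega$ with $z=0$, and for $Z=\ip{Q_\omega G}u$ with $u\in\R^k$. The
result is
\begin{equation}\label{eq:tests}
 \tr\bigl(\bar QH(U)\bigr)\le\sqrt{2k}\,\delta\qquad\text{and}\qquad
 \E\bigl[p(z+\sigma UG)\ip G{\bar Qu}\bigr]\le\delta\abs u .
\end{equation}

\smallskip
\emph{Step 3: two cases.} Suppose first that $\dim\ker(I-U)\le3k/4$. Then $H(U)$ dominates $\beta$ times an
orthogonal projection of rank at least $k/4$. So \eqref{eq:tests} gives
\[
 \sqrt{2k}\,\delta\ge\beta\Bigl(\frac k4-\frac k8\Bigr)=\frac\gamma{32}.
\]

Now suppose that $\dim\ker(I-U)>3k/4$. The eigenvectors of $\bar Q$ with eigenvalue at least $\frac12$ span a space
of codimension at most $k/4$. By \eqref{eq:gamma}, its intersection with $\ker(I-U)$ contains a unit vector $v$ with
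$p(v)\ge\gamma$. Then $Uv=v$, and $v=\bar Qu$ for some $u$ with $\abs u\le2$. Let
\[
 \chi(t):=\E p(tv+\sigma UG)=\E p\bigl(\sigma U(G+tv/\sigma)\bigr).
\]
By \eqref{eq:tests}, for $0\le t\le\frac12$,
\[
 \chi'(t)=\sigma^{-1}\,\E\bigl[p(tv+\sigma UG)\ip Gv\bigr]\le2\delta/\sigma .
\]
We have $\chi(0)\le\gamma/4$, and $\chi(\frac12)\ge\gamma/2$ by Jensen's inequality. Hence
$\delta\ge\sigma\gamma/4$.

In both cases $\delta\ge\gamma/(46\sqrt k)=1/(690\,k)$. Since $k\ge200$, we have
$e^{-k/4}\le\frac12(690\,k)^{-2}$. It follows that $\eps\ge1/(3400\,k)$, which proves \eqref{eq:one}.
\end{proof}

\section{A class for which many batches help}\label{sec:many}

We use a theorem of Kuczy\'nski and Wo\'zniakowski \cite[Theorem~4.2]{KuW92}. Let $W$ be a positive definite
$d\times d$ matrix and let $v$ be uniformly distributed on the unit sphere. Let $\vartheta$ be the largest Rayleigh
quotient of $W$ on the span of $v,Wv,\dots,W^{k-1}v$. It can be computed from $k$ products of $W$ with a vector.
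Then, for $0<\eps<1$, the probability that $\vartheta<(1-\eps)\norm W$ is at most
\begin{equation}\label{eq:lanczos}
 2\sqrt d\,\exp\bigl(-\sqrt\eps\,(2k-1)\bigr).
\end{equation}
Applying this to $W+tI$ and letting $t\downarrow0$ extends it to positive semidefinite $W$.

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Put
\[
 k:=\Bigl\lfloor\frac{r-1}2\Bigr\rfloor,\quad d:=\Bigl\lceil\frac{8kN}n\Bigr\rceil,\quad
 M:=\Bigl\lceil\frac N{d^2}\Bigr\rceil,\quad s:=\Bigl\lfloor\frac n{2d^2}\Bigr\rfloor,\quad
 \eps:=\Bigl(\frac{3\log n}k\Bigr)^2 .
\]
The assumptions give $k\ge r/4$, $\eps\le\frac12$, $d\le5rN/n$ and $d^2\le n/2$. Consequently, $N\le Md^2\le2N$ and
$s\ge n/(4d^2)$.

On the space of tuples $\xi=(\xi_1,\dots,\xi_M)$ of real $d\times d$ matrices, consider the norm
$p(\xi):=\sum_j\norm{\xi_j}$. Let $F$ be the class of linear functions $\ip\cdot\xi$ with $p(\xi)\le1$ on the unit
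ball of the dual norm. By \cite[Lemma~2.6]{Kr}, we have $b_{N-1}(F)=1$, the supremum of $\ip\cdot\xi$ is $p(\xi)$,
and each linear measurement of $\xi$ is a known multiple of a function value. The algorithm has two stages.

\smallskip
\emph{Stage 1.} Apply the Lanczos method with $k$ products to all matrices $\xi_j^\top\xi_j$ in parallel, and let
$\ell_j$ be the square roots of the results. This takes $2k$ batches and $2kdM\le4kN/d\le n/2$ measurements. By
\eqref{eq:lanczos} and $(1-\eps)^{-1/2}\le1+\eps$, we have
\begin{equation}\label{eq:good}
 \ell_j\le\norm{\xi_j}\le(1+\eps)\,\ell_j\qquad\text{for all }j\le M,
\end{equation}
except with probability at most $2M\sqrt d\,n^{-3}\le n^{-3/2}$.

\smallskip
\emph{Stage 2.} Let $\ell:=\sum_j\ell_j$, and return zero if $\ell=0$. Otherwise draw $s$ independent indices with
probabilities $\ell_j/\ell$, and read the corresponding matrices completely. This takes one batch and at most $n/2$
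measurements. Return the average of the $s$ numbers $\ell\,\norm{\xi_j}/\ell_j$, or one if the average is larger
than one.

\smallskip
If \eqref{eq:good} holds, these $s$ numbers have mean $p(\xi)$ and lie in an interval of length $\eps\ell\le\eps$.
So the expected error is at most
\[
 \frac\eps{\sqrt s}+n^{-3/2}\le\frac{2\eps d}{\sqrt n}+n^{-3/2}
 \le1440\,\frac Nn\cdot\frac{\log^2n}{r\sqrt n}+n^{-3/2}.
\]
Since $r\le\sqrt n$, the last term can be absorbed into the first.
\end{proof}

\section{Open problems}\label{sec:open}

\begin{problem}\label{prob:range}
Does Theorem~\ref{thm:gain}(c) extend to all $r=n^{o(1)}$? This would follow if the factor $(8r\log^2N)^{r-1}$ in
\eqref{eq:N} could be replaced by a polynomial in $r$ and $\log N$. More ambitiously, is
$e_{n,r}^{\ran}(S,F)\ge c\,b_{Cn}(F)/(r\sqrt n)$ for all classes? For $r$ between the orders $\log n$ and $\sqrt n$,
this would match Proposition~\ref{prop:many} up to logarithms.
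\end{problem}

\begin{problem}
Is the logarithmic oversampling in Theorem~\ref{thm:gain}(b) needed? Already for two batches, we do not know whether
Theorem~\ref{thm:bern} holds with $N=Cn$.
\end{problem}

\begin{problem}
For the problem of finding a maximizer in a fixed number $r$ of batches, the exponent of the gain is at most $3/2$,
by Remark~(3) in the introduction. What is its value, and does it also become constant from some $r$ on?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Ho73} A.~S.~Holevo, Bounds for the quantity of information transmitted by a quantum communication channel,
Problems Inform.\ Transmission 9 (1973), 177--183.

\bibitem{KW23} P.~Kacham, D.~P.~Woodruff, Lower bounds on adaptive sensing for matrix recovery, 2023,
arXiv:2311.17281.

\bibitem{Kr} D.~Krieg, Randomized versus deterministic optimization for convex and symmetric input classes,
preprint, 2026, arXiv:2611.37642.

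\bibitem{KNU2} D.~Krieg, E.~Novak, M.~Ullrich, On the power of adaption and randomization 2: non-symmetric convex
sets, preprint, 2026, arXiv:2610.33733.

\bibitem{KuW92} J.~Kuczy\'nski, H.~Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos
algorithms with a random start, SIAM J.\ Matrix Anal.\ Appl.\ 13 (1992), 1094--1122.

\bibitem{Ku17} R.~J.~Kunsch, High-dimensional function approximation: breaking the curse with Monte Carlo methods,
Ph.D.\ dissertation, Friedrich Schiller University Jena, 2017, arXiv:1704.08213.

\bibitem{Le13} J.~Lehec, Representation formula for the entropy and functional inequalities, Ann.\ Inst.\ Henri
Poincar\'e Probab.\ Stat.\ 49 (2013), 885--899.

\bibitem{Le79} D.~R.~Lewis, Ellipsoids defined by Banach ideal norms, Mathematika 26 (1979), 18--29.

\bibitem{LW16} Y.~Li, D.~P.~Woodruff, Tight bounds for sketching the operator norm, Schatten norms, and subspace
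embeddings, in: APPROX/RANDOM 2016, arXiv:2202.09797.

\bibitem{Me26} A.~Meisami, Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity,
preprint, 2026, arXiv:2612.11476.

\bibitem{PW13} E.~Price, D.~P.~Woodruff, Lower bounds for adaptive sparse recovery, in: Proc.\ SODA 2013, SIAM,
2013, 652--663.

\bibitem{SS10} O.~Schramm, J.~E.~Steif, Quantitative noise sensitivity and exceptional times for percolation,
Ann.\ of Math.\ 171 (2010), 619--672.

\end{thebibliography}
\end{document}
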